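# Exact Performance Estimation without Variance Assumption: A Semidefinite Program, and Why It Cannot Be Small

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods are now commonly analyzed without variance assumption: one only asks that the sampled losses be i.i.d., convex and smooth. We solve the performance estimation problem for this model and prove that it is intractable. The worst case of any $T$-step method with fixed coefficients, over all dimensions and all distributions of losses, is the value of one explicit semidefinite program of size $2^{O(T\log T)}$. In contrast with the case of a noisy gradient oracle, no small program can replace it. Already for SGD with varying step-sizes, every exact semidefinite description has size at least $2^{T^c}$, and deciding whether a given bound is tight is EXP-hard. Neither statement relies on a conjecture. Under interpolation, approximating the worst-case mean squared error of a fixed-step method within a nearly exponential factor is NP-hard. Finally, no method moving in the span of its stochastic gradients has a bias below $LR^2/(4T+2)$, the exact rate of gradient descent with step-size $1/L$.

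**Keywords.** Stochastic Gradient Descent, Performance Estimation Problem, Lyapunov Analysis, Computational Complexity.

## 1 Introduction

Let $(f_i)$ be convex and smooth functions on a Hilbert space $\mathcal H$, with $i$ drawn from a distribution $\mathcal D$. We study the problem

$$\min_{x\in\mathcal H} f(x),\qquad f(x)=\mathbb E[f_i(x)]. \tag{P}$$

Stochastic Gradient Descent draws independent indices $i_t\sim\mathcal D$ and sets

$$x_{t+1}=x_t-\gamma_tg_t,\qquad g_t=\nabla f_{i_t}(x_t). \tag{SGD}$$

Its variants with averaging, momentum or mini-batches are all *fixed-step methods*, given by coefficients $h_{t,s}$ through

$$x_t=x_0-\sum_{s<t}h_{t,s}\,g_s,\qquad t=1,\dots,T. \tag{FSM}$$

**Bounds without variance assumption.** Following Bach and Moulines (2011) and Gower et al. (2019), many analyses control the noise only at a minimizer $x_*$. Cortild (2025), and the article version by Cortild et al. (2026), optimize a family of Lyapunov energies by computer and obtain sharp bounds for all constant step-sizes $\gamma L\in(0,2)$. The computation certifies optimality within that family. The thesis asks whether other energies do better, whether varying step-sizes can be treated, and whether the bias can match the best bound for Gradient Descent (GD). Behind these lies a more basic question: *what is the true worst case in this model, and can a computer find it?*

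**Performance estimation.** For deterministic methods, the worst case is the value of a small semidefinite program (SDP), by Drori and Teboulle (2014) and Taylor et al. (2017). For a smooth convex objective observed through a noisy oracle, Rubbens et al. (2025) gave an exact SDP of exponential size, and Hu and Ouyang (2026) gave one of polynomial size. Grimmer and Shen (2026) found a closed form for SGD with bounded variance and short steps. These models do not require the noisy gradients to come from i.i.d. smooth convex losses. For such losses, the available exact method fixes the number $n$ of functions and enumerates $n^T$ scenarios (Taylor and Bach, 2019). This gives no guarantee for other values of $n$.

**Our contribution.** We prove the following.

1. The worst case over all instances is the value of a single finite SDP (Theorem 2.3).
2. For SGD with suitable positive step-sizes, no exact SDP of polynomial size exists (Theorem 3.1). No polynomial-time algorithm decides whether a bound is tight (Theorem 3.2).
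3. For fixed-step methods, it is NP-hard to tell a worst-case mean squared error at most $4$ from one at least $2^{T^{1-\nu}}$ (Theorem 3.3). Unless NP = coNP, short Lyapunov proofs of any shape cannot be even roughly tight for all methods.
4. The rate of GD with step-size $1/L$ is a floor for the bias of every span method (Theorem 4.1).

**The strategy.** In the i.i.d. model, a loss drawn at one time could equally have been drawn at another. Two runs may therefore share samples in any positions, and every shared loss yields a valid inequality between the runs. We show that these inequalities are complete. We then show that they are rich enough to carry out a computation, with one bit stored in the order of each pair of samples.

Section 2 presents the exact program, Section 3 the complexity results, and Section 4 the bound on the bias. Section 5 concludes. Proofs are in the appendices.

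## 2 Exact Performance Estimation

We fix rational numbers $0\le\mu<L$, write $\mathcal F_{\mu,L}$ for the $L$-smooth $\mu$-strongly convex functions, and set $[N]=\{1,\dots,N\}$.

**Assumption 2.1** (Instances). *The space $\mathcal H$ is separable, $(i,x)\mapsto f_i(x)$ is measurable, each $f_i$ lies in $\mathcal F_{\mu,L}$, and $f$ is finite. Moreover,*

$$\|x_0-x_*\|\le R,\qquad \mathbb E[\nabla f_i(x_*)]=0,\qquad \mathbb E\|\nabla f_i(x_*)\|^2\le\sigma^2 .$$

We draw one more index $i_T$, so that $g_t$ and $\xi_t=\nabla f_{i_t}(x_*)$ are defined for $t\in I=\{0,\dots,T\}$. Let

$$\mathcal V=\{x_0-x_*,\ g_0,\dots,g_T,\ \xi_0,\dots,\xi_T\}.$$

The *moments* of an instance are the numbers $\varphi_t=\mathbb E[f(x_t)-\min f]$ and $\mathbb E\langle v,v'\rangle$ for $v,v'\in\mathcal V$. For a given method, $\mathcal M$ denotes the closure of the set of moments of all instances.

A *criterion* $\Delta$ is a linear combination of the gaps $f(x_t)-\min f$ and of the products $\langle v,v'\rangle$. Examples are $\|x_T-x_*\|^2$, the average function gap, and the increment of a quadratic Lyapunov energy. Its worst case is $W=\sup\mathbb E[\Delta]$, taken over all instances.

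We use the following result of Taylor et al. (2017, Theorem 4).

**Theorem 2.2** (Interpolation). *A finite set of triples $(x,g,\varphi)$ in a Euclidean space consists of points, gradients and values of one function of $\mathcal F_{\mu,L}$ if, and only if, every ordered pair of triples satisfies*

$$\varphi-\varphi'-\langle g',x-x'\rangle\ \ge\ \frac{\|g-g'\|^2+\mu L\|x-x'\|^2-2\mu\langle g-g',x-x'\rangle}{2(L-\mu)}. \tag{1}$$

**The program.** Regard the elements of $\mathcal V$ as symbols. Give $x_0-x_*$, $g_t$ and $\xi_t$ the *supports* $\emptyset$, $\{0,\dots,t\}$ and $\{t\}$, respectively. By (FSM), each $x_t-x_*$ is a linear combination of symbols.

The variables are $\varphi_0,\dots,\varphi_T$ and matrices $X_0,\dots,X_{T+1}\succeq0$. The matrix $X_k$ is indexed by the pairs $(v,a)$, where $v\in\mathcal V$ and $a$ is an ordered $k$-tuple of distinct elements of the support of $v$. For an injection $\pi$ from a subset of $I$ into $I$, define

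$$\langle v,v'\rangle_\pi=\sum_k\sum_aX_k\big[(v,a),(v',\pi(a))\big]. \tag{2}$$

The sum runs over the tuples $a$ in the domain of $\pi$ for which the entry exists, and we extend (2) bilinearly. It stands for the expected inner product between two runs, where sample $t$ of the first run is sample $\pi(t)$ of the second. The constraints are the following.

- **(C1)** $\langle x_0-x_*,x_0-x_*\rangle_{\rm id}\le R^2$, $\ \langle\xi_0,\xi_0\rangle_{\rm id}\le\sigma^2$ and $\langle\xi_0,\xi_0\rangle_\emptyset=0$.
- **(C2)** Let $\mathcal T_t=\{(x_t-x_*,g_t,\varphi_t),(0,\xi_t,0)\}$. For every $\pi$ and every $t$ in its domain, (1) holds for all $(x,g,\varphi)\in\mathcal T_t$ and $(x',g',\varphi')\in\mathcal T_{\pi(t)}$. After expansion, the product of an unprimed vector with a primed one is read as $\langle\cdot,\cdot\rangle_\pi$, and every other product as $\langle\cdot,\cdot\rangle_{\rm id}$.

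**Theorem 2.3** (Exact program). *For every fixed-step method, the feasible set of (C1)–(C2) is compact, and its image under the map to $\big((\varphi_t),(\langle v,v'\rangle_{\rm id})\big)$ is exactly $\mathcal M$. Hence, for every criterion, $W$ is the value of an SDP of size $2^{O(T\log T)}$. It is approached by finite sums in finite dimension.*

A nonempty compact feasible set leaves no duality gap. So every true bound follows, up to an arbitrarily small loss, from (C1), positive semidefiniteness, and inequalities between *two* runs. Comparing three or more runs is never necessary.

**Comparison to Cortild (2025).** The Lyapunov analysis there uses (C2) with $\pi={\rm id}$, between $x_t$ and $x_*$. Theorem 2.3 identifies everything that can be added to it.

**Comparison to coupling arguments.** Runs that differ in one sample appear in Hardt et al. (2016). Runs with a deleted block of samples give the last-iterate bounds of Schliserman and Koren (2026). Both are particular choices of $\pi$. The matrices $X_k$ come from the decomposition of Hoeffding (1948), and play the same role as the moment matrices of flag algebras (Razborov, 2007).

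## 3 Complexity of Tight Analyses

A *semidefinite description of size $s$* of a set expresses it as an affine image of an affine section of the cone of $s\times s$ positive semidefinite matrices.

**Theorem 3.1** (No small program). *Let $R=0$ and $\sigma=1$. There is $c>0$ such that, for all large $T$, there are step-sizes $\gamma_0,\dots,\gamma_{T-1}>0$ for which the set $\mathcal M$ of (SGD) has no semidefinite description of size less than $2^{T^c}$.*

**Comparison to Hu and Ouyang (2026).** For a noisy gradient oracle, they describe the corresponding set of moments by $O(T)$ matrices of order $O(T)$ and $O(T^3)$ inequalities. Theorem 3.1 shows that their result has no analogue for i.i.d. smooth convex losses.

The obstruction extends beyond semidefinite programming. Below, all inputs are rational and written in binary.

**Theorem 3.2** (Tightness is EXP-hard). *Let $R=0$ and $\sigma=1$. Given positive step-sizes for (SGD) and a criterion for which $W\le1$, deciding whether $W=1$ is EXP-hard. By the time hierarchy theorem, no polynomial-time algorithm decides it.*

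The criterion in Theorem 3.2 is an indefinite quadratic form, and the question is exact. For general fixed-step methods, hardness persists for the usual error and for very coarse approximations.

**Theorem 3.3** (Inapproximability). *Let $R=1$, $\sigma=0$, $\Delta=\|x_T-x_*\|^2$ and $\nu\in(0,1)$. There is a polynomial-time map from instances of Max-Cut to fixed-step methods such that $W\ge2^{T^{1-\nu}}$ for positive instances and $W\le4$ for negative instances.*

**Corollary 3.4** (No short proofs). *Consider any sound system of certificates for upper bounds on $W$, with polynomial size and polynomial-time verification. Unless NP = coNP, there are methods with $W\le4$ for which it certifies no bound below $2^{T^{1-\nu}}$.*

*Proof.* Otherwise, Theorem 3.3 would give short certificates for all negative instances of Max-Cut. □

This covers Lyapunov energies of any form whose decrease has a rational sum-of-squares proof of polynomial size.

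**Remark 3.5** (Scope). The hard methods are built for the purpose, and the schedules in Theorems 3.1 and 3.2 contain steps much longer than $2/L$. Our results rule out efficient general-purpose tools. They do not rule out a tight analysis of a particular method, such as SGD with a constant step-size.

## 4 A Floor for the Bias

The constructions above give each sample its own orthogonal direction. The same device yields an explicit bound for all span methods, even those with adaptive coefficients.

**Theorem 4.1** (Convex case with interpolation). *Let $\mu=0$ and $n>T\ge1$. There are $n$ losses with a common minimizer $x_*$, and a point $x_0$ with $\|x_0-x_*\|=R$, with the following property. If $i_0,\dots,i_{T-1}$ are distinct and $x_t\in x_0+\operatorname{span}\{g_0,\dots,g_{t-1}\}$ for all $t\le T$, then*

$$f(x_T)-\min f\ \ge\ \Big(1-\frac Tn\Big)\frac{LR^2}{4T+2}.$$

*In particular, the worst-case expected gap of every such method is at least $LR^2/(4T+2)$.*

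**Comparison to known bounds.** Lower bounds of order $1/T$ are classical (Srebro et al., 2010). The constant here is the exact worst case of GD with $\gamma L=1$ (Drori and Teboulle, 2014). It shows that the bias in Cortild (2025, Corollary 2.6) is within a factor $2$ of optimal among span methods.

For $\gamma L\in(1,2)$ and large $T$, GD achieves $LR^2/(4\gamma LT+2)$ (Rotaru et al., 2024). No span method can match this on stochastic problems. For large step-sizes, this answers the thesis's question on matching GD in the negative.

## 5 Conclusion and Perspectives

Without variance assumption, the worst case of a fixed-step method is determined by inequalities between two runs that share samples. This gives an exact finite program. Unlike its counterpart for noisy oracles, the program cannot be made small, and its value cannot be computed efficiently.

### 5.1 Future Work

- Does SGD with step-sizes in $(0,2/L)$ admit an exact program of polynomial size?
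- Which small families of injections $\pi$ give sharp bounds for the usual methods?
- The best asymptotic bias constant for span methods lies between $1/4$ and $1/2$. We do not know its value.

## A Proof of the Exact Program

**Lemma A.1** (Padding). *Let $N$ be a perfect square. Let $f_1,\dots,f_N\in\mathcal F_{\mu,L}$ have orthogonal gradients $\zeta_j=\nabla f_j(0)$ of equal norm $s\le\sigma$. Add $\sqrt N$ copies of*

$$x\mapsto\frac\mu2\|x\|^2-\frac1{\sqrt N}\sum_j\langle\zeta_j,x\rangle .$$

*For $\|x_0\|\le R$, uniform sampling gives an instance with $x_*=0$. As $N\to\infty$, the indices $i_0,\dots,i_T$ are distinct and in $[N]$ with probability tending to $1$. For a fixed method, all $x_t$, $g_t$ and $f_j(x_t)-f_j(0)$ are bounded independently of $N$.*

*Proof.* The gradients at $0$ sum to zero and all have norm $s$. The added losses form a vanishing fraction of the sum. The bounds follow by induction from $\|\nabla f_j(x)\|\le\sigma+L\|x\|$. □

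*Proof of Theorem 2.3.* **Every instance gives a feasible point.** Each $v\in\mathcal V$ is a square-integrable function of the samples in its support. Write its Hoeffding decomposition $v=\sum_Av_A$, where $v_A$ depends only on $(i_t)_{t\in A}$ and has mean zero in each of these variables. For an ordering $a$ of $A$ with $|A|=k$, let $v_a\in L^2(\mathcal D^k;\mathcal H)$ be $v_A$ with its arguments in that order. Set

$$X_k[(v,a),(v',a')]=\frac1{k!}\langle v_a,v'_{a'}\rangle_{L^2}.$$

These are Gram matrices.

Given $\pi$, take two runs with $i_t=i'_{\pi(t)}$ on the domain of $\pi$ and all other samples independent. The expected product of $v_A$ in the first run and $v'_{A'}$ in the second vanishes, unless $A$ lies in the domain of $\pi$ and $A'=\pi(A)$. So (2) is the expected product of $v$ in the first run and $v'$ in the second. This gives (C1).

For (C2), apply (1) to the shared loss $f_{i_t}-f_{i_t}(x_*)$ and take expectations. In each run, the iterate at which this loss is evaluated is independent of it. The expected values at the iterates are therefore $\varphi_t$ and $\varphi_{\pi(t)}$.

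**Every feasible point is a limit of instances.** Write $X_k$ as the Gram matrix of vectors $z(v,a)$ in a Euclidean space $E_k$. Let $N\ge2T+2$ be a perfect square. For an injective word $w:I\to[N]$, define

$$v(w)=\bigoplus_k\sum_az(v,a)\otimes e_{w(a_1)}\otimes\dots\otimes e_{w(a_k)}\ \in\ \bigoplus_kE_k\otimes(\mathbb R^N)^{\otimes k}.$$

This vector depends only on the letters of $w$ in the support of $v$. For two words,

$$\langle v(w),v'(w')\rangle=\langle v,v'\rangle_\pi,\qquad\pi=(w')^{-1}\circ w .$$

Put $x_*=0$. For $j\in[N]$, collect the triples $(x_t(w),g_t(w),\varphi_t)$ and $(0,\xi_t(w),0)$ over all $w,t$ with $w(t)=j$. By (C2), every pair of them satisfies (1). Theorem 2.2 gives $f_j\in\mathcal F_{\mu,L}$ interpolating them.

By (C1), the vectors $\nabla f_j(0)$ have equal norm at most $\sigma$. They are orthogonal, as one sees by taking words with disjoint images. Apply Lemma A.1.

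When the sampled indices form an injective word $w$ in $[N]$, induction on $t$ shows that the method produces exactly the vectors $v(w)$. Moreover, $f_j(x_t(w))=\varphi_t$ for every $j\in[N]\setminus\{w(0),\dots,w(t-1)\}$, because $x_t(w)$ depends only on those $t$ letters. By Lemma A.1, the moments converge to $(\varphi_t)$ and $(\langle v,v'\rangle_{\rm id})$.

**Compactness.** The construction and Lemma A.1 bound $\varphi_t$ and $\langle v,v\rangle_{\rm id}$ uniformly over feasible points. The latter dominates every diagonal entry $X_k[(v,a),(v,a)]$. The feasible set is thus compact, its image is closed, and this image equals $\mathcal M$. There are $2^{O(T\log T)}$ tuples and injections. □

## B Proofs for SGD with Varying Step-Sizes

### B.1 Normalization

Translate so that $x_0=0$, and set

$$\delta=\frac{L-\mu}2,\qquad\kappa=\frac{L+\mu}{L-\mu},\qquad M_i(y)=\nabla f_i(y/\delta)-\kappa y .$$

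Then $f_i\in\mathcal F_{\mu,L}$ exactly when $M_i$ is a $1$-Lipschitz gradient $\nabla\psi_i$. Call two triples $(y,u,\psi)$ and $(y',u',\psi')$ *compatible* if

$$\Big|\psi-\psi'-\tfrac12\langle u+u',y-y'\rangle\Big|\le\tfrac14\big(\|y-y'\|^2-\|u-u'\|^2\big). \tag{3}$$

Theorem 2.2, applied to $\psi+\frac12\|\cdot\|^2\in\mathcal F_{0,2}$, shows that finitely many pairwise compatible triples are interpolated by such a function.

Distant triples are always compatible. Precisely, (3) holds whenever

$$\|u\|,\|u'\|\le r,\qquad|\psi|,|\psi'|\le r^2/2,\qquad\|y-y'\|\ge6r, \tag{4}$$

because $r^2+rD\le D^2/4-r^2$ for $D\ge6r$.

With $y_t=\delta x_t$ and $s_t=\kappa\delta\gamma_t$, (SGD) becomes

$$y_{t+1}=(1-s_t)y_t-\frac{s_t}\kappa M_{i_t}(y_t). \tag{5}$$

We call $M_{i_t}(y_t)=g_t-\kappa y_t$ the *answer* at time $t$. Points and answers are linear combinations of $\mathcal V$. In the rest of this appendix $x_*=0$, so $\xi_t=M_{i_t}(0)$.

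### B.2 Steering SGD through Prescribed Points

Let $\Omega_N$ be the set of injective words $w=(w_0,\dots,w_{2m})$ in $[N]$.

**Lemma B.1** (Steering). *Fix positive integers $m,q,\rho$ and $P\ge8\rho$. In time polynomial in $m$, $q$ and $\log P$, one can compute positive rational step-sizes with the following property, where $t_l=2m+3l-1$ and $T=t_q$.*

*Let $d\ge N$. For $w\in\Omega_N$ and $l\in[q]$, let $(p_l(w),u_l(w),\psi_l(w))$ be triples in $\mathbb R^d$, each with a nonzero centre $a_l(w)\in8\rho\mathbb Z^d$. Suppose that:*

1. *$\|p_l-a_l\|\le\rho$, $\|u_l\|\le\rho$, $|\psi_l|\le\rho^2/2$ and $\|p_l\|\le P$;*
2. *any two triples with the same centre are compatible;*
3. *if $w\ne w'$ and $a_l(w)=a_l(w')$, then $\|p_l(w)-p_l(w')\|\ge1$ and $u_l(w)-u_l(w')=\pm(p_l(w)-p_l(w'))$.*

*Then there are $f_1,\dots,f_N\in\mathcal F_{\mu,L}$ with $\nabla f_j(0)=e_j$ such that every run whose first $2m+1$ indices form $w\in\Omega_N$ has $y_{t_l}=p_l(w)$, with answer $u_l(w)$, for all $l$.*

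*Proof.* Take an integer $\Lambda\ge12\kappa^2P$, with $\Lambda\ge L/\mu$ if $\mu>0$, and let $\Lambda_l=\Lambda^{2m+2l}$. We give the steps in (5) together with auxiliary data for $M_j$. All auxiliary values of $\psi$ are $0$.

- For $t\le2m$, take $s_t=1+\Lambda$ and prescribe $M_j(y_t)=e_j$. Then $y_t=-\frac{1+\Lambda}\kappa\sum_{s<t}(-\Lambda)^{t-1-s}e_{w_s}$ for $t\le2m+1$.
- At time $2m+1$, take $s_t=1$ and prescribe the answer $-\kappa p_1(w)$. This leads to $p_1(w)$.
- At time $t_l$, for $l<q$, take $s_t=1+\Lambda_l$. This leads to $z_l(w)=-\Lambda_lp_l(w)-\frac{1+\Lambda_l}\kappa u_l(w)$.
- At $z_l(w)$, prescribe the answer $0$ and take $s_t=1+\Lambda$. This leads to $-\Lambda z_l(w)$.
- There, prescribe the answer $-\kappa p_{l+1}(w)$ and take $s_t=1$. This leads to $p_{l+1}(w)$.

It remains to check compatibility. Among the given triples and the triple at the origin, it follows from hypothesis 2 and from (4) with $r=\rho$. For the other pairs we use (4) with $r=\kappa P$.

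Distinct nonempty prefixes of words give distinct nonzero points of $\frac{1+\Lambda}\kappa\mathbb Z^d$. These are at least $6r$ away from each other, from $0$ and from all $p_l(w)$. Their norms are at most $2P\Lambda^{2m+1}$.

Since $7\rho\le\|p_l\|\le P$, we have $\Lambda_l\le\|z_l(w)\|\le2P\Lambda_l$. The families $z_l$ and $-\Lambda z_l$ therefore lie in successive shells, at least $6r$ away from each other and from all previous points. Within a family $z_l$, all answers and values are zero, so (3) holds.

For the family $-\Lambda z_l$, it suffices to show $\|z_l(w)-z_l(w')\|\ge1$ when $w\ne w'$. If the centres differ, this distance is at least $6\rho\Lambda_l-4\rho\Lambda_l$. Otherwise, hypothesis 3 bounds it below by $|\Lambda_l\pm(1+\Lambda_l)/\kappa|$. This is at least $1$, directly if $\kappa=1$, and because $\Lambda_l\ge L/\mu$ if $\kappa>1$. □

### B.3 Storing Bits in the Order of the Samples

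Let $\omega=(i_0,\dots,i_{2m})$. The group $\Gamma=(\mathbb Z/2)^m$ acts on $\omega$: the element $c$ swaps $i_{2j-1}$ and $i_{2j}$ whenever $c_j=1$. This action preserves the law of $\omega$. For $\ell\ge1$ and $J\subset[m]$, define the *address*

$$a_{\ell,J}(\omega)=8\rho\Big((m+\ell)\xi_0+\sum_{j\in J}j\,(\xi_{2j-1}-\xi_{2j})\Big),\qquad a=a_{1,[m]}.$$

In the instances of Lemma B.1, the address of $w\in\Omega_N$ is a nonzero point of $8\rho\mathbb Z^d$. It determines $\ell$, $w_0$ and the ordered pairs $(w_{2j-1},w_{2j})$ for $j\in J$.

In an arbitrary instance, let $\bar M=\mathbb E[M_i]$, which is $1$-Lipschitz, and let $b(\omega)=\bar M(a(\omega))$.

To *request* a point $p$ at one of the times $t_l$ is to declare $y_{t_l}-p$ a *residual*. To *read* $\alpha\in\Gamma$ is to request $a(\alpha\omega)$ twice, name the answers $B_\alpha$ and $B'_\alpha$, and declare $B_\alpha-B'_\alpha$ a residual. If these three residuals have $L^2$ norm at most $\varepsilon$, then

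$$\|B_\alpha-b(\alpha\omega)\|_{L^2}\le4\varepsilon. \tag{6}$$

Indeed, the values of the two sampled maps at $a(\alpha\omega)$ are within $3\varepsilon$ of each other in $L^2$. Given $\omega$, they are i.i.d. with mean $b(\alpha\omega)$, so each is within $3\varepsilon$ of that mean.

We write $\chi_S(c)=(-1)^{\sum_{j\in S}c_j}$, and $1_u$ for the $u$-th unit vector of $\Gamma$.

### B.4 Proof of Theorem 3.1

Lee et al. (2015) proved that, for some $c'>0$ and all large $m$, the cut polytope

$$\mathrm{CUT}_m=\operatorname{conv}\{ss^\top:s\in\{\pm1\}^m\}$$

has no semidefinite description of size less than $2^{m^{c'}}$.

Take the step-sizes of Lemma B.1 with $\rho=1$, $q=2m$ and $P=8(m+1)^2$, so that $T=8m-1$. Read $1_1,\dots,1_m$. Intersect $\mathcal M$ with the affine conditions that all residuals have second moment $0$ and that $\mathbb E\|B_{1_1}\|^2=1$. Then project onto the matrix $(\mathbb E\langle B_{1_u},B_{1_v}\rangle)_{u,v}$. We claim that the result is $\mathrm{CUT}_m$.

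In any instance, $b=\sum_Sb_S$, where $b_S(\omega)=2^{-m}\sum_c\chi_S(c)b(c\omega)$. Since $b_S(c\omega)=\chi_S(c)b_S(\omega)$ and the action preserves the law, the $b_S$ are orthogonal in $L^2$. Thus

$$\mathbb E\langle b(1_u\omega),b(1_v\omega)\rangle=\sum_S\mathbb E\|b_S\|^2\,\chi_S(1_u)\chi_S(1_v).$$

Along instances whose moments converge to a point of the section, (6) shows that these matrices converge to its projection. Their total weight $\sum_S\mathbb E\|b_S\|^2$ tends to $1$. So the projection lies in $\mathrm{CUT}_m$.

Conversely, fix $S\subset[m]$. At each address $a(w)$, prescribe the value $0$ and the answer

$$\prod_{j\in S}\operatorname{sign}(w_{2j-1}-w_{2j})\,e_{N+1}.$$

The address determines $w$, so Lemma B.1 applies. Padding by Lemma A.1 and letting $N\to\infty$ gives the vertex $(\chi_S(1_u)\chi_S(1_v))_{u,v}$. The set $\mathcal M$ is convex by Theorem 2.3, which proves the claim.

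Sections and projections do not increase the size of a description. Other values of $T$ are reached by appending steps. □

### B.5 Proof of Theorem 3.2

**An EXP-hard problem.** A *rule* is a triple $(J,\theta,A)$ with $J\subset[m]$, $\theta\in\Gamma$ and $A\subset\Gamma$. Given a list of rules, the *derivable* elements form the smallest subset of $\Gamma$ with this property: if $c$ agrees with $\theta$ on $J$, and $c+\alpha$ is derivable for all $\alpha\in A$, then $c$ is derivable.

Deciding whether a given $\theta_0$ is derivable is EXP-hard. Indeed, EXP equals alternating polynomial space (Chandra et al., 1981). Encode a machine configuration by indicator bits for its state, head position and tape symbols. A given state, position and scanned symbol form a pattern of bits, and each corresponding transition flips a fixed set of bits. An existential state gives one rule per transition. A universal state gives one rule listing all its transitions. An accepting state gives a rule with $A=\emptyset$. The initial configuration is derivable exactly when the machine accepts.

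Rules with $0\in A$ are useless, and we discard them. By adding a *flag* bit, we may assume that $\theta_0$ has flag $1$, that every rule requires flag $1$, and that every $\alpha\in A$ has flag $0$.

**The criterion.** Number the rules $(J_r,\theta_r,A_r)$ from $r=1$, and put $J_0=[m]$ and $\rho=2^{m+1}(2+\max_r|A_r|)$. Read $0$ and every element of every $A_r$. Define

$$U_0=B_0+\xi_0,\quad V_0=\xi_0-B_0,\qquad U_r=B_0,\quad V_r=B_0-\sum_{\alpha\in A_r}B_\alpha\quad(r\ge1).$$

For each $r\ge0$, make two further requests:

- request $a_{r+2,J_r}(\omega)+U_r$, and declare its answer minus $U_r$ a residual;
- request $a_{r+2,J_r}(\theta_r\omega)+V_r$, and declare its answer plus $V_r$ a residual.

Let $q$ be the total number of requests, and use the step-sizes of Lemma B.1 with $P=8\rho((m+2)^2+q)$. Set

$$\Delta=\|\xi_0\|^2-\sum\|\text{residual}\|^2 .$$

The construction takes polynomial time, and $W\le\sigma^2=1$.

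**If $\theta_0$ is derivable, then $W<1$.** Suppose that an instance has $\mathbb E[\Delta]\ge1-\varepsilon^2$ with $\varepsilon\le1$. Then $\mathbb E\|\xi_0\|^2\ge1-\varepsilon^2$, and each residual has $L^2$ norm at most $\varepsilon$. The constants in $O(\cdot)$ below depend on the rules, $\mu$ and $L$, but not on the instance. All the vectors involved have $L^2$ norm $O(1)$.

Let $U_r(\omega)$ and $V_r(\omega)$ be obtained by replacing $B_\alpha$ with $b(\alpha\omega)$. By (6), the Lipschitz property and conditioning on $\omega$, we have in $L^2$

$$\begin{aligned}\bar M\big(a_{r+2,J_r}(\omega)+U_r(\omega)\big)&=U_r(\omega)+O(\varepsilon),\\ \bar M\big(a_{r+2,J_r}(\theta_r\omega)+V_r(\omega)\big)&=-V_r(\omega)+O(\varepsilon).\end{aligned}$$

Let $c$ agree with $\theta_r$ on $J_r$, and replace $\omega$ by $c\omega$ in the second line. The two addresses then coincide. Since $\bar M$ is $1$-Lipschitz,

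$$\|U_r(\omega)+V_r(c\omega)\|_{L^2}\le\|U_r(\omega)-V_r(c\omega)\|_{L^2}+O(\varepsilon),$$

and therefore

$$\mathbb E\langle U_r(\omega),V_r(c\omega)\rangle\le O(\varepsilon). \tag{7}$$

Let $D(c)=\mathbb E\langle b(\omega),b(c\omega)\rangle$. For $r\ge1$, (7) reads

$$D(c)\le\sum_{\alpha\in A_r}D(c+\alpha)+O(\varepsilon).$$

Induction on a finite derivation gives $D(\theta_0)\le O(\varepsilon)$.

Now take $r=0$ and $c=\theta_0$ in (7). The cross terms cancel, because the action fixes $\xi_0$ and preserves the law. We get $\mathbb E\|\xi_0\|^2\le D(\theta_0)+O(\varepsilon)$. Hence $1-\varepsilon^2\le O(\varepsilon)$, so $\varepsilon$ is bounded away from $0$ and $W<1$.

**If $\theta_0$ is not derivable, then $W=1$.** Let $F$ be the set of non-derivable elements with flag $1$. In $\mathbb R^N\oplus\mathbb R^{\Omega_N}$, put

$$b(w)=2e_w+\sum_{c\in F}e_{cw},$$

and define $U_r(w)$ and $V_r(w)$ from $b$ as above. The group acts freely on $\Omega_N$. Vectors from different orbits are orthogonal, and

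$$\langle b(w),b(cw)\rangle=4\cdot\mathbf 1_F(c)\qquad\text{if $c$ has flag }1 .$$

For a reading, prescribe the triple $(a(\alpha w),b(\alpha w),0)$. For the two requests of index $r$, prescribe

$$\big(a_{r+2,J_r}(w)+U_r,\ U_r,\ \tfrac12\|U_r\|^2\big),\qquad\big(a_{r+2,J_r}(\theta_rw)+V_r,\ -V_r,\ -\tfrac12\|V_r\|^2\big).$$

We check the hypotheses of Lemma B.1, with the addresses as centres. Hypothesis 1 holds by the choice of $\rho$ and $P$.

For readings and for $r=0$, the address determines $w$. For $r\ge1$, the integer vectors $U_r(w)$ and $V_r(w)$ each determine $w$, which is their only coordinate equal to $2$. This gives hypothesis 3.

For hypothesis 2, two readings with the same centre are identical. Two $U$-triples with the same centre lie on one quadratic with Hessian $\mathrm{Id}$, and two $V$-triples on one with Hessian $-\mathrm{Id}$. For a $U$-triple and a $V$-triple with the same centre, (3) reduces to

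$$\langle U_r(w),V_r(w')\rangle\le0 .$$

There are three cases.

- If $r=0$, equality of the centres forces $w'=\theta_0w$. The product is $1-4<0$, since $\theta_0\in F$.
- If $r\ge1$ and $w'$ is outside the orbit of $w$, the product is $0$.
- If $r\ge1$ and $w'=cw$, then $c$ agrees with $\theta_r$ on $J_r$. The product is $4\big(\mathbf 1_F(c)-\sum_{\alpha\in A_r}\mathbf 1_F(c+\alpha)\big)$. It is nonpositive, because $c$ is derivable whenever all the $c+\alpha$ are.

Lemmas B.1 and A.1 now give instances in which $\Delta$ is uniformly bounded and equals $1$ with probability tending to $1$. Thus $W=1$. Since EXP is closed under complement, the theorem follows. □

## C Proof of Inapproximability

Take a graph on $[m]$ with edge set $E$, and an integer $2\le k\le|E|$. Deciding whether some cut has at least $k$ edges is NP-complete (Garey et al., 1976). We keep the normalization of Section B.1, now with $\|x_*\|\le1$ and $\sigma=0$.

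### C.1 The Method

Put $\varepsilon=1/(16k)$, $\tau=\varepsilon/16$ and $\Lambda_\ell=L((m+1)/\tau)^\ell$. The queries are arranged in consecutive groups $\ell=1,2,\dots$. A *call at $y$* in group $\ell$ returns $M_i(\Lambda_\ell y)/\Lambda_\ell$ for a fresh index $i$. This map of $y$ is $1$-Lipschitz. Its norm is at most $\|y\|+1$, because $\|M_i(0)\|\le L$ almost surely.

For a function $B$ on $(\mathbb Z/2)^{\{0,\dots,m\}}$, define

$$\mathcal LB=\frac14\sum_{uv\in E}\big[B(0)-B(1_0)-B(1_u+1_v)+B(1_0+1_u+1_v)\big].$$

Let $\operatorname{cut}(S)$ count the edges with exactly one end in $S$. Then

$$\mathcal L\chi_S=\operatorname{cut}(S)\ \text{ if }0\in S,\qquad\mathcal L\chi_S=0\ \text{ otherwise}. \tag{8}$$

Start from $a_0=g_0/L$. Stage $n$ turns $a_n$ into $a_{n+1}$ as follows.

1. For each $j=0,\dots,m$, open a new group and make four calls at $a_n$, with answers $C_1,\dots,C_4$. Set $\eta_j=(C_1+C_2-C_3-C_4)/2$.
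2. Let $y(c)=\sum_j(-1)^{c_j}\eta_j$, and open one more group. Set $a_{n+1}=\mathcal LB/(k-\frac12)$, where each of the $4|E|$ terms $B(c)$ is the average of its own $(m+2)|E|$ calls at $y(c)$.

After $Z$ stages, output $x_T=a_Z/(4k)$. Every query is a fixed linear combination of earlier gradients, so this is a fixed-step method. It has $T=1+Z\cdot\operatorname{poly}(m)$, and its coefficients are computable in time polynomial in $m$ and $Z$.

### C.2 Negative Instances

Suppose that all cuts have at most $k-1$ edges. Condition on the history before stage $n$, and put $A=\|a_n\|+1$. The $\eta_j$ are independent and symmetric, with $\mathbb E\|\eta_j\|^2\le A^2$.

Let $\bar B(c)$ be the mean answer to a call at $y(c)$ given the $\eta_j$, and expand $\bar B=\sum_S\hat B_S\chi_S$. Changing the signs of the $\eta_j$ according to $c$ preserves their law and multiplies $\hat B_S$ by $\chi_S(c)$. So the $\hat B_S$ are orthogonal in $L^2$. By the Lipschitz property,

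$$\sum_{S\ni0}\mathbb E\|\hat B_S\|^2=\tfrac14\mathbb E\|\bar B(0)-\bar B(1_0)\|^2\le\mathbb E\|\eta_0\|^2\le A^2 .$$

With (8), this gives $\mathbb E\|\mathcal L\bar B\|^2\le(k-1)^2A^2$.

Given the $\eta_j$, the sampling errors in step 2 are independent and centred. One call has second moment at most $\mathbb E(\|y(c)\|+1)^2\le(2m+4)A^2$. The errors therefore contribute at most

$$\frac{4|E|}{16}\cdot\frac{(2m+4)A^2}{(m+2)|E|}=\frac{A^2}2 .$$

Since $(k-1)^2+\frac12\le(k-\frac34)^2$, we obtain

$$\|a_{n+1}\|_{L^2}\le\frac{k-3/4}{k-1/2}\big(\|a_n\|_{L^2}+1\big).$$

As $\|a_0\|\le1$, induction gives $\|a_n\|_{L^2}\le4k-3$. Hence $\|x_T-x_*\|_{L^2}\le2$ and $W\le4$.

### C.3 Positive Instances

Choose $S\ni0$ with $\operatorname{cut}(S)\ge k$, and a unit vector $x_*$. We build $N$ losses that agree to first order with $\frac{L+\mu}4\|x-x_*\|^2$ at $0$ and at $x_*$. Up to an additive constant, this prescribes the compatible triples

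$$(0,-\kappa\delta x_*,0),\qquad(\delta x_*,-\kappa\delta x_*,-\kappa\delta^2).$$

It ensures $\sigma=0$ and $r_0:=\|a_0\|\ge1/2$.

Give each group its own output subspace, orthogonal to $x_*$ and to all the others. We consider the finitely many runs with distinct indices. On them, $\|a_n\|=r_n$ will be deterministic. We prescribe the following answers, always with $\psi=0$.

- In step 1, loss $i$ answers $(1-\varepsilon)r_ne_i$, where $(e_i)$ is an orthonormal basis of the group's subspace. The $\eta_j$ then lie in orthogonal subspaces and have norm $(1-\varepsilon)r_n$.
- In step 2, at a point $y$ with components $y_j$ in those subspaces, every loss answers $(1-\varepsilon)^2r_n\bigotimes_{j\in S}y_j/\|y_j\|$.

The answer at $y(c)$ is $\chi_S(c)$ times the answer at $y(0)$. By (8),

$$r_{n+1}=\frac{(1-\varepsilon)^2\operatorname{cut}(S)}{k-1/2}\,r_n\ \ge\ \Big(1+\frac1{4k}\Big)r_n .$$

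**Compatibility within a group.** All answers are orthogonal to all points, so (3) only asks that the map be $1$-Lipschitz. In step 1, it is constant for each loss. In step 2, this follows from

$$1-\prod_j\lambda_j\le\sum_j(1-\lambda_j)\qquad\text{for }\lambda_j\in[-1,1],$$

applied to the cosines between corresponding components of two points. This inequality follows by induction from $(1-\lambda)(1-\lambda')\ge0$.

**Compatibility between groups.** Let $(y,u,0)$ be a triple of group $\ell$, after scaling by $\Lambda_\ell$. Then $u\perp y$ and $\|u\|\le(1-\varepsilon)\|y\|$.

The unscaled points of stage $n$ have norms in $[r_n,(m+1)r_n]$, and $r_n$ increases. By the choice of $\Lambda_\ell$, every triple of an earlier group, as well as the two initial triples, satisfies

$$\|y'\|,\|u'\|\le\tau\|y\|,\qquad|\psi'|\le\tau^2\|y\|^2 .$$

The left side of (3) is therefore at most $2\tau\|y\|^2$. The right side is at least

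$$\tfrac14\big[(1-\tau)^2-(1-\varepsilon+\tau)^2\big]\|y\|^2\ge3\tau\|y\|^2 .$$

So the losses exist. As $N\to\infty$, the indices are distinct with probability tending to $1$. On that event $a_Z\perp x_*$, and thus

$$W\ge\frac{r_Z^2}{16k^2}\ge\frac{2^{Z/(2k)}}{64k^2}.$$

For $Z$ a large enough polynomial in $m$, depending on $\nu$, this is at least $2^{T^{1-\nu}}$. Theorem 3.3 follows. □

## D Proof of the Floor for the Bias

By scaling, take $L=R=1$ and $x_0=0$.

**A sequence of weights.** For $p_1\ge\dots\ge p_T\ge0$ with sum $1$, put

$$\beta=\sqrt{\frac{1+\|p\|^2}{2T}},\qquad\Phi(p)_k=\beta^2+\sum_{j=1}^{T-k}p_jp_{j+k}.$$

The vector $\Phi(p)$ is nonnegative and nonincreasing. Its sum is $\frac{1+\|p\|^2}2+\frac{1-\|p\|^2}2=1$. By Brouwer's theorem, we may fix $p=\Phi(p)$.

**The losses.** Let $x_*,e_1,\dots,e_n$ be orthonormal. Let $Q$ be the compact convex set of nonnegative combinations of the $e_i$ in which, for every $j$, any $j$ coefficients sum to at most $p_1+\dots+p_{\min(j,T)}$. Define

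$$K_i=\{\lambda(e_i-\beta x_*-z):\lambda\ge0,\ z\in Q,\ z_i=0\},$$

$$f_i(x)=\max_{g\in K_i}\ \langle g,x-x_*\rangle-\tfrac12\|g\|^2 .$$

Each $K_i$ is a closed convex cone. So $f_i$ is convex, $1$-smooth and nonnegative, it vanishes at $x_*$, and its gradient is the maximizer.

**The trajectory.** By induction, $x_t\in\operatorname{span}\{x_*,e_{i_0},\dots,e_{i_{t-1}}\}$ and

$$g_t=\lambda_t(e_{i_t}-\beta x_*-z^t),$$

where $z^t\in Q$ is supported on $\{i_0,\dots,i_{t-1}\}$. Indeed, erasing any other coefficient of $z$ preserves $\langle g,x_t-x_*\rangle$ and reduces $\|g\|$. If $\lambda_t=0$, we take $z^t=0$.

Define recursively

$$q_t=\beta^2+\sum_{s<t}z^t_{i_s}q_s,\qquad v=\beta x_*+\sum_{t<T}q_te_{i_t}.$$

Then $v$ is orthogonal to $g_0,\dots,g_{T-1}$, and hence to $x_T$.

We claim that $0\le q_t\le p_{T-t}$. If this holds for all $s<t$, summation by parts and $z^t\in Q$ give

$$q_t\le\beta^2+\sum_{j=1}^tz^t_{i_{t-j}}\,p_{T-t+j}\le\beta^2+\sum_{j=1}^tp_j\,p_{T-t+j}=p_{T-t}.$$

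Consequently, $y=e_i-v$ belongs to $K_i$ for each of the $n-T$ indices $i$ that were not drawn. It satisfies

$$\langle y,x_T-x_*\rangle=\beta,\qquad\|y\|^2\le1+\beta^2+\|p\|^2=(2T+1)\beta^2 .$$

Maximizing over the nonnegative multiples of $y$ gives

$$f_i(x_T)\ge\frac{\beta^2}{2\|y\|^2}\ge\frac1{4T+2}.$$

Averaging over $i$ proves the first claim of Theorem 4.1. Letting $n\to\infty$ proves the second. □

## References

Bach, F. and Moulines, E. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*.

Chandra, A. K., Kozen, D. C., and Stockmeyer, L. J. (1981). Alternation. *Journal of the ACM*, 28(1):114–133.

Cortild, D. (2025). *New Tight Bounds for SGD without Variance Assumption: A Computer-Aided Lyapunov Analysis*. Master's thesis, University of Groningen.

Cortild, D., Ketels, L., Peypouquet, J., and Garrigos, G. (2026). Bias-optimal bounds for stochastic gradient descent. arXiv:2505.17965.

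Drori, Y. and Teboulle, M. (2014). Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267.

Gower, R. M., Loizou, N., Qian, X., Sailanbayev, A., Shulgin, E., and Richtárik, P. (2019). SGD: General analysis and improved rates. *ICML*.

Grimmer, B. and Shen, Q. (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.

Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better: Stability of stochastic gradient descent. *ICML*.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325.

Hu, H. and Ouyang, Y. (2026). Stochastic interpolation via a polynomial-size semidefinite program. arXiv:2612.00831.

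Lee, J. R., Raghavendra, P., and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.

Razborov, A. A. (2007). Flag algebras. *Journal of Symbolic Logic*, 72(4):1239–1282.

Rotaru, T., Glineur, F., and Patrinos, P. (2024). Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. arXiv:2406.17506.

Rubbens, A., Colla, S., and Hendrickx, J. M. (2025). Computer-aided analyses of stochastic first-order methods, via interpolation conditions for stochastic optimization. arXiv:2507.05466.

Schliserman, M. and Koren, T. (2026). Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.

Taylor, A. and Bach, F. (2019). Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. *COLT*.

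Taylor, A. B., Hendrickx, J. M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345.
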